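# The Arctangent Smoothing Newton Method and Least ℓ₁-Norm Solutions of Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We ask which solution the arctangent smoothing inexact Newton method of Wan, Li, and Huang computes when a monotone linear complementarity problem has many. The method contains no regularization term. Nevertheless, near the solution set its direction combines a reweighted least squares direction for $f(x)=\|x\|_1+\|Mx+q\|_1$ with an entropy correction. For every solvable monotone problem, every initial point, and forcing terms $\theta_k=o(2^{-k})$, the whole sequence converges to a solution, and $f$ is constant on the smallest face of the solution set containing the limit. If the forcing terms vanish, or are at most an explicit multiple of the residual, then the limit minimizes $f$ over all solutions, provided that a linear independence condition holds there. This condition is generic among problems with a strictly complementary solution. Three examples show that none of these restrictions can be dropped.

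## 1. Introduction

Linear programs, convex quadratic programs, and many equilibrium models lead to the linear complementarity problem (LCP) [1]: find $x\in\mathbb R^n$ such that
$$x\ge0,\qquad F(x):=Mx+q\ge0,\qquad x^TF(x)=0. \tag{1}$$
Throughout, $M$ is positive semidefinite but not necessarily symmetric, and the solution set $S$ is nonempty. Then $S$ is a convex polyhedron, possibly unbounded.

Smoothing Newton methods in the style of Qi, Sun, and Zhou [2] replace $\min\{x,F(x)\}=0$ by a smooth equation and treat the smoothing parameter $\mu$ as an unknown. Following Li and Li [3], Wan, Li, and Huang [4] approximate $|t|$ by
$$\phi_\mu(t)=\frac2\pi\,t\arctan\frac t\mu-\frac\mu\pi\ln\Big(1+\frac{t^2}{\mu^2}\Big). \tag{2}$$
They analyze an inexact Newton method with forcing terms $\theta_k$, assuming that $S$ is bounded. Two of their test problems have a continuum of solutions, which suggests a question: *when there are many solutions, which one does the method choose?*

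The closest results are of two kinds. The first concerns convergence to nonisolated solutions. Huang, Qi, and Sun [5] prove convergence of a smoothing Newton method for monotone LCPs when a strictly complementary accumulation point exists. Degenerate solutions can be reached with proximal terms, active set identification, or correction steps [6–8]. These works do not characterize the limit as the optimum of a second objective. The second kind adds a Tikhonov term, which yields bounded iterates for solvable monotone Lipschitz problems [9] and a trajectory tending to the least 2-norm solution [10]. We know of no such selection theorem for an unregularized smoothing Newton method whose iterates are not kept near a path.

In this paper, we show that the method of [4] has a hidden objective, namely
$$f(x)=\|x\|_1+\|F(x)\|_1 .$$
The first two results below hold for every initial point.

1. If $\theta_k=o(2^{-k})$, the iterates converge to some $\bar x\in S$, and $f$ is constant on the smallest face of $S$ containing $\bar x$ (Theorem 10). No boundedness, nonsingularity, or strict complementarity is assumed. This covers the choice $\theta_k=4^{-k-1}$ of [4].
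2. If $\theta_k$ is zero, or at most an explicit multiple of the residual, and $\bar x$ is a simple point of $S$ (Definition 11), then $\bar x$ minimizes $f$ over $S$ (Theorem 12). All solutions are simple for generic problems with a strictly complementary solution (Corollary 14).
3. With $\theta_k=\theta_02^{-k}$ the iterates can diverge. Without simplicity, or with $\theta_k=4^{-k-1}$, they can converge to the maximizer of $f$ (Section 5).

The mechanism is that the Newton direction contains a step of iteratively reweighted least squares (IRLS) along $S$. Convergence theorems for smoothed IRLS [11] and for IRLS with small steps [12] do not apply here. The step is chosen by a line search that does not involve $f$, the IRLS direction is multiplied by a factor that can be as large as about $\ln(1/\mu)$, and the iterates are infeasible.

Section 2 collects facts on (2) and on weighted projections. Section 3 analyzes the search direction, and Section 4 proves the main theorems. The counterexamples are in Section 5, followed by final remarks.

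We write $e$ for the vector of ones, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the 2-norm, and $u^\pm=\max\{\pm u,0\}$. Scalar functions and quotients act on vectors componentwise. Constants $C$, and those in $O(\cdot)$, are independent of the iteration index $k$, which we often omit.

## 2. The Smoothing Function and Weighted Projections

Let $\operatorname{arccot}=\pi/2-\arctan$, with values in $(0,\pi)$. For $\mu>0$, put
$$P(\mu,t)=\frac{t-\phi_\mu(t)}2,\qquad \tau(\mu,t)=\frac{\mu}{\operatorname{arccot}(t/\mu)},\qquad \ell(\mu,t)=\frac12\ln\Big(1+\frac{t^2}{\mu^2}\Big).$$

**Proposition 1.** *For all $t$, we have $\tau>\max\{t,\mu/\pi\}$ and*
$$P=\frac\mu\pi\Big(\frac t\tau+\ell\Big),\qquad \partial_tP=\frac{\mu}{\pi\tau},\qquad \partial_\mu P=\frac\ell\pi. \tag{3}$$
*For $t\ge0$,*
$$\frac{2\mu}\pi\le\tau\le t+\mu,\qquad 0\le P\le\frac t2,\qquad 0\le\ln\frac{t+\mu}{\mu}-\ell\le\frac{2\mu}{t+\mu}. \tag{4}$$

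*Proof.* Formula (3) is a direct calculation. The bounds on $\tau$ follow from the range and monotonicity of arccot and from $1/(1+s)\le\operatorname{arccot}s<1/s$ for $s>0$. They give $0<\partial_tP\le1/2$ for $t\ge0$, and hence the bound on $P$. Finally, with $s=t/\mu$, the last difference equals $\frac12\ln(1+2s/(1+s^2))\le s/(1+s^2)\le2/(1+s)$. □

*Remark 2.* The error $P(\mu,t)$ grows logarithmically as $t\to\infty$. Also, $\partial_\mu P\to\infty$ as $\mu\to0$ for $t\neq0$, so the Lipschitz property asserted in [4, Lemma 7(ii)] fails at $\mu=0$. We do not use that assertion or the convergence theorems of [4].

Let $V\subseteq\mathbb R^n$ be a subspace with basis matrix $Z$. For $w>0$ and $W=\operatorname{diag}(w)$, define
$$Q_w=Z(Z^TW^{-1}Z)^{-1}Z^T,\qquad \|u\|_w^2=u^TW^{-1}u,$$
with $Q_w=0$ if $V=\{0\}$. The matrix $Q_w$ is symmetric, vanishes on $V^\perp$, and is homogeneous of degree one in $w$. Moreover,
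$$Q_wc\in V,\qquad u^TW^{-1}Q_wc=u^Tc\quad\text{for all }u\in V. \tag{5}$$

**Lemma 3.** *There is a constant $C$, depending only on $V$, such that for all $w,w'>0$:*

(i) $\|Q_wW^{-1}\|=\|W^{-1}Q_w\|\le C$;

(ii) $\|Q_w-Q_{w'}\|\le C\|w-w'\|$;

(iii) $\|Q_we\|_1\le C\,e^TQ_we$.

*Proof.* Part (i) is the theorem of Dikin and Stewart on scaled projections [13, 14]. Part (ii) follows from (i) and the identity
$$Q_w-Q_{w'}=Q_wW^{-1}(W-W')(W')^{-1}Q_{w'}.$$

Part (iii) is an estimate of the type introduced by Tseng and Luo [15]. Write $d=Q_we$ as a sum of nonzero vectors $d^j\in V$ of minimal support whose nonzero entries agree in sign with those of $d$ [16]. By (5), $e^Td^j=(d^j)^TW^{-1}d>0$. Up to scaling, $V$ has finitely many vectors of minimal support. Hence $\|d^j\|_1\le Ce^Td^j$, and we sum over $j$. □

## 3. The Algorithm and Its Search Direction

For $z=(\mu,x)$ with $\mu>0$, let
$$\Phi(z)=\tfrac12\big(x+F(x)-\phi_\mu(x-F(x))\big),\qquad H(z)=(\mu,\Phi(z)),\qquad \Psi=\|H\|^2.$$
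The following is Algorithm 8 of [4], including its exact version $\theta_k=0$.

**Algorithm 4.**

*Step 0.* Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $\mu_0\in(0,1/\gamma)$, $\bar\theta\in[0,1-\mu_0\gamma)$, and $x^0\in\mathbb R^n$. Set $z^0=(\mu_0,x^0)$ and $k=0$.

*Step 1.* Take $\theta_k\in[0,\bar\theta]$ and put $\beta_k=\gamma\min\{1,\Psi(z^k)\}$.

*Step 2.* Solve $H(z^k)+H'(z^k)\Delta z^k=(\mu_0\beta_k,\ \theta_k\Phi(z^k))$.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that
$$\Psi(z^k+\alpha\Delta z^k)\le[1-2\sigma(1-\mu_0\gamma-\theta_k)\alpha]\,\Psi(z^k).$$

*Step 4.* Set $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and go to Step 1.

By [4, Lemma 7(i) and Theorem 10], whose proofs also apply when $\theta_k=0$, the matrix $H'$ is nonsingular for $\mu>0$ and the algorithm is well defined. Since $\mu_{k+1}$ is a convex combination of $\mu_k$ and $\mu_0\beta_k$, induction gives
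$$0<\mu_0\beta_k\le\mu_{k+1}\le\mu_k. \tag{6}$$
In particular, the sequence is infinite. Denote
$$r_k=\|H(z^k)\|,\qquad \eta_k=\frac{\mu_0\beta_k}{\mu_k}\in(0,1],\qquad \xi_k=\eta_k-\theta_k\in(-1,1].$$
For every $\nu\in(0,2]$, Step 3 implies
$$r_k^\nu-r_{k+1}^\nu\ge\nu\sigma(1-\mu_0\gamma-\bar\theta)\,\alpha_kr_k^\nu,\qquad\text{so that}\qquad \sum_k\alpha_kr_k^\nu<\infty. \tag{7}$$
To each iterate we attach
$$a=|x-F(x)|,\quad v=\min\{x,F(x)\},\quad b=a+\mu e,\quad B=e^Tb,\quad \Lambda=\ln(B/\mu)\ge0.$$

**Lemma 5.** *We have $r_k\to0$, $\sum_k\alpha_k=\infty$, $\ln(1/\mu_k)=O(2^k)$, and*
$$\|v^k\|+\mu_k(1+\Lambda_k)=O(r_k^{1/2}). \tag{8}$$

*Proof.* Put $\rho=P(\mu,a)$, so that $\Phi=v+\rho$. Fix $x^*\in S$, and let $y^*=F(x^*)$ and $a^*=x^*+y^*$. With $t=x-F(x)$, we have $x=t^++v$, $F(x)=t^-+v$, and $(t^+-x^*)^T(t^--y^*)\le0$. Monotonicity therefore gives
$$0\le v^T(a-a^*+v)=-\rho^T(a-\rho)+\Phi^T(a-2\rho+\Phi-a^*)+\rho^Ta^*.$$
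Now $0\le\rho\le a/2$, and $\rho$ and $a$ attain their maxima at the same index. Hence
$$\tfrac12\|\rho\|_\infty\|a\|_\infty\le Cr(1+\|a\|_\infty)+\|\rho\|_\infty\|a^*\|_1.$$
If $\|a\|_\infty\ge1+4\|a^*\|_1$, this yields $\|\rho\|_\infty\le Cr$. Otherwise $\|\rho\|_\infty\le C\mu^{1/2}$ by Proposition 1. As $\mu\le r\le r_0$, in both cases $\|\rho\|=O(r^{1/2})$. This proves (8), because $v=\Phi-\rho$ and $\mu\Lambda\le\pi\|\rho\|_\infty+C\mu$.

Suppose that $\inf r_k>0$. Then $\inf\mu_k>0$ by (6), and (8) bounds $a^k$ and $v^k$, hence $x^k$. Thus $\Delta z^k$ is bounded. Since $\mu_k\beta_k\le\gamma\Psi(z^k)$, Taylor's formula gives
$$\Psi(z^k+\alpha\Delta z^k)\le[1-2(1-\mu_0\gamma-\theta_k)\alpha]\Psi(z^k)+C\alpha^2,\qquad \alpha\in[0,1].$$
It follows that $\inf\alpha_k>0$, contradicting (7). So $r_k\to0$.

Now $0<\mu_k\to0$ and $\mu_{k+1}\ge(1-\alpha_k)\mu_k$ force $\sum\alpha_k=\infty$. For large $k$,
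$$\mu_k\ge\mu_{k+1}\ge\mu_0\gamma r_k^2\ge\mu_0\gamma\mu_k^2, \tag{9}$$
which gives $\ln(1/\mu_k)=O(2^k)$. □

A *pattern* is a diagonal matrix $J$ with diagonal entries $\pm1$. Define the affine maps
$$a_J(x)=J(x-F(x)),\qquad v_J(x)=\tfrac12\big(x+F(x)-a_J(x)\big),$$
and let $A_J$ and $N_J$ be their linear parts. Thus $v_J(x)_i$ equals $F_i(x)$ if $J_{ii}=1$, and $x_i$ otherwise. For all $h$,
$$(N_Jh)^T(A_Jh+N_Jh)=h^TMh\ge0. \tag{10}$$

For every pattern, $\Phi(z)=v_J(x)+P(\mu,a_J(x))$. By (3), Step 2 therefore reads $\Delta\mu=(\eta-1)\mu$ and
$$(1-\theta)v_J(x)+N_J\Delta x=-\frac\mu\pi\left(\frac{(1-\theta)a_J(x)+A_J\Delta x}{\tau}+\xi\ell\right), \tag{11}$$
where the vectors $\tau$ and $\ell$ are evaluated at $(\mu,a_J(x))$.

Put $V_J=A_J(\ker N_J)$. We call $J$ *consistent* if $v_J$ has a zero. In that case, $\mathcal A_J=\{a_J(x):v_J(x)=0\}$ is a translate of $V_J$.

**Lemma 6.** *Let $J$ be a pattern, and form $Q_w$ with $V=V_J$.*

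(i) *The range of $N_J$ is $V_J^\perp$.*

(ii) *If $J$ is consistent, then $v_J(x)\in V_J^\perp$ and $\operatorname{dist}(a_J(x),\mathcal A_J)\le C\|v_J(x)\|$ for all $x$.*

(iii) *If $w\ge2e$ and $N_Jh+W^{-1}A_Jh=\zeta$, then $\|N_Jh\|+\|A_Jh-Q_w\zeta\|\le C\|\zeta\|$, where $C$ depends only on $M$.*

*Proof.* We omit the subscripts $J$ and $w$.

(i) Adding arbitrary multiples of a vector of $\ker N$ to $h$ in (10) shows that $Nh\perp V$. On $\ker N$, the map $A$ equals the invertible map $I+M$. Hence $\dim V=\dim\ker N$, which proves (i).

(ii) Let $N^\dagger$ be the pseudoinverse and $R=AN^\dagger$. By consistency, $v_J(x)$ lies in the range of $N$, and $v_J$ vanishes at $x-N^\dagger v_J(x)$. So $a_J(x)-Rv_J(x)\in\mathcal A_J$.

(iii) Put $\zeta'=\zeta-W^{-1}Q\zeta$. Then $\zeta'\in V^\perp$ and $\|\zeta'\|\le C\|\zeta\|$. Choose $h_0\in\ker N$ with $Ah_0=Q\zeta$, and set $h'=h-h_0-N^\dagger\zeta'$. Then $Nh'=Nh-\zeta'$ and $Ah'=-WNh'-R\zeta'$. By (10) and $w\ge2e$,
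$$0\le-\|Nh'\|^2+\|Nh'\|\,\|R\zeta'\|.$$
Thus $\|Nh\|\le C\|\zeta\|$. Next, apply $Q$ to the given equation. Since $QN=0$ and $Ah-RNh\in V$, we get
$$Q\zeta=QW^{-1}Ah=Ah-RNh+QW^{-1}RNh.$$
Lemma 3(i) completes the proof. □

Let $J_k$ be a pattern with $a_{J_k}(x^k)=a^k$, so that $v_{J_k}(x^k)=v^k$. For an inconsistent pattern, the affine map $v_J$ is bounded away from zero. Hence $J_k$ is consistent for large $k$, and
$$\operatorname{dist}(b^k,\mathcal A_{J_k})=O(r_k^{1/2}). \tag{12}$$
With $V=V_{J_k}$, define
$$d^k=Q_{b^k}e,\qquad g^k=Q_{b^k}\ln(b^k/B_k),\qquad E_k=e^Td^k,\qquad \kappa_k=1-\theta_k+\xi_k\Lambda_k.$$
The point $b-d$ minimizes $\sum u_i^2/b_i$ over $u\in b+V$, so $-d$ is the IRLS direction for the $\ell_1$-norm. The vector $-g$ is a Newton direction for the negative entropy on the same affine space.

**Theorem 7.** *For large $k$,*
$$A_{J_k}\Delta x^k=-\kappa_kd^k-\xi_kg^k+O(r_k^{1/2}), \tag{13}$$
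$$b^{k+1}=b^k-\alpha_k(\kappa_kd^k+\xi_kg^k)+O\big(\alpha_kr_k^{1/3}(1+B_k)\big). \tag{14}$$
*Moreover, $\Lambda_k=O(2^k)$.*

*Proof.* Let $J=J_k$, $\Delta a=A_J\Delta x$, and $\Delta v=N_J\Delta x$. Equation (11) has the form in Lemma 6(iii), with
$$w=\frac{\pi\tau}\mu,\qquad \zeta=-(1-\theta)v-\frac\mu\pi c,\qquad c=(1-\theta)\frac a\tau+\xi\ell.$$
Here $\|c\|\le C(1+\Lambda)$, so $\zeta=O(r^{1/2})$. Since $v\in V_J^\perp$,
$$\Delta v=O(r^{1/2}),\qquad \Delta a=-Q_\tau c+O(r^{1/2}).$$
Proposition 1 gives $a\le\tau\le b$ and $|c-\tilde c|\le3\mu/b$, where
$$\tilde c=(1-\theta)e+\xi\ln(b/\mu)=\kappa e+\xi\ln(b/B).$$
By Lemma 3(i) and (ii), $Q_\tau c-Q_b\tilde c=O(\mu(1+\Lambda))$. This proves (13). Lemma 3(i) and (8) also yield
$$|\Delta a_i|\le C_1(1+\Lambda)a_i+Cr^{1/2}. \tag{15}$$

The step may change the pattern. Let $\omega=(a+\alpha\Delta a)^-$. Then
$$a^{k+1}=a+\alpha\Delta a+2\omega,\qquad v^{k+1}=v+\alpha\Delta v-\omega.$$
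If $\alpha C_1(1+\Lambda)\le1$, then (15) gives $\omega=O(\alpha r^{1/2})$. Otherwise, the second identity and (8) give $\omega=O(r^{1/2})=O(\alpha(1+\Lambda)r^{1/2})$. By (9), $1+\Lambda\le C(1+B)r^{-1/6}$. Together with $|\mu_{k+1}-\mu_k|\le\alpha r$, these estimates prove (14).

Finally, (15) gives $1+B_{k+1}\le C(1+\Lambda_k)(1+B_k)$. Put $m_k=\ln(1+B_k)$. Lemma 5 gives $\Lambda_k\le m_k+C2^k$, so
$$m_{k+1}\le m_k+\ln(1+m_k)+O(k)\le\tfrac32m_k+O(k).$$
Hence $m_k$ and $\Lambda_k$ are $O(2^k)$. □

## 4. Convergence

We need the following condition on the forcing terms. It holds, in particular, when $\theta_k=o(2^{-k})$.

**Assumption 8.** $(\theta_k-\eta_k)^+=o(2^{-k})$.

We first show that the IRLS part of the motion has finite length.

**Lemma 9.** *Under Assumption 8, there is $c>0$ with $\kappa_k\ge c(1+|\xi_k|\Lambda_k)$ for large $k$. Moreover, $B_k$ has a finite limit $\bar B$, and*
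$$\sum_k\alpha_k\kappa_k\sqrt{E_k}<\infty. \tag{16}$$

*Proof.* The bound on $\kappa_k$ holds because $\theta_k\le\bar\theta<1$ and $\xi_k^-\Lambda_k\to0$.

Put $p=b/B$, so that $e^Tg=d^T\ln p$. By Lemma 3(iii), we can fix $\nu\in(0,1/3]$ such that $2\nu\|d\|_1\le cE/2$ at every iteration. The indices with $p_i\ge(\mu/B)^{2\nu}$ contribute at most $c\Lambda E/2$ to $|d^T\ln p|$. For every other index, Lemma 3(i) gives
$$|d_i\ln p_i|\le CBp_i|\ln p_i|\le CB\sqrt{p_i}\le CB^{1-\nu}\mu^\nu.$$
Thus $|\xi e^Tg|\le\kappa E/2+C(1+B)r^\nu$. Summing the components of (14), we obtain
$$B_{k+1}\le B_k-\tfrac12\alpha_k\kappa_kE_k+C\alpha_kr_k^\nu(1+B_k).$$
By (7), $B_k$ is bounded and converges to some $\bar B$. Again by (7), for a large constant $C'$, the numbers $D_k=B_k-\bar B+C'r_k^\nu$ eventually decrease strictly to zero and satisfy
$$D_k-D_{k+1}\ge\tfrac12\alpha_k\kappa_kE_k. \tag{17}$$

Next we bound $D_k$ from above. Let $J=J_k$. Since $d/b\in e+V_J^\perp$,
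$$CE\ge\|d\|_1\ge\min\Big\{\sum_ib_i|s_i|:\ s\in e+V_J^\perp\Big\}.$$
The minimum is attained at a vertex $s$ of the intersection of $e+V_J^\perp$ with an orthant. These vertices form a finite set independent of $b$. The linear form $(e-s)^T(\cdot)$ is constant on $\mathcal A_J$, and $B=s^Tb+(e-s)^Tb$. By (12), there is therefore a fixed finite set $\Gamma\subset\mathbb R$ with
$$\operatorname{dist}(B_k,\Gamma)\le C(E_k+r_k^{1/2}).$$
We may add $\bar B$ to $\Gamma$, and then this distance equals $|B_k-\bar B|$ for large $k$. Hence $D_k\le C(E_k+r_k^\nu)$.

We finish with the telescoping argument familiar from Łojasiewicz inequalities. If $E_k\ge r_k^\nu$, then (17) gives
$$\alpha_k\kappa_k\sqrt{E_k}\le C\,\frac{D_k-D_{k+1}}{\sqrt{D_k}}\le2C\big(\sqrt{D_k}-\sqrt{D_{k+1}}\big).$$
Otherwise $\alpha_k\kappa_k\sqrt{E_k}\le C\alpha_kr_k^{\nu/2}\ln(1/r_k)$ by (9), and this is summable by (7). □

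We now describe $S$. Monotonicity gives $x^TF(x')=0$ for all $x,x'\in S$. Define the pattern $J^*$ by $J^*_{ii}=1$ if $F_i$ vanishes on $S$, and $J^*_{ii}=-1$ otherwise. Then $v_{J^*}=0$ on $S$. The affine bijection $\psi(x)=x+F(x)$ satisfies
$$\psi(S)=\mathcal A_{J^*}\cap\mathbb R^n_+,\qquad f=e^T\psi\ \text{ on }S. \tag{18}$$

**Theorem 10.** *Let (1) be monotone and solvable, and let Assumption 8 hold. For every initial point, $\{x^k\}$ converges to some $\bar x\in S$. Moreover, $d^k\to0$, and $f$ is constant on the smallest face of $S$ containing $\bar x$.*

*Proof.* We first prove that $b^k$ converges. This is clear if $\bar B=0$, so let $\bar B>0$.

Put $h_k=\alpha_k\xi_k$. Then $|h_k|\le1$, $|h_k|\le C\alpha_k\kappa_k$, and $\sum h_k^-<\infty$. By (5) and the Cauchy–Schwarz inequality,
$$\|d\|_b^2=E\le B,\qquad \|g\|_b^2=g^T\ln(b/B)\le C,\qquad |d^T\ln b|+|e^Tg|\le C\sqrt E. \tag{19}$$
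Below, $\epsilon_k$ denotes an absolutely summable sequence that may change from line to line. By (14) and (16),
$$\|b^{k+1}-b^k\|\le|h_k|\,\|g^k\|+\epsilon_k. \tag{20}$$

*Step 1 (entropy descent).* Let $U(b)=\sum_i(b_i\ln b_i-b_i)$, $w=-\alpha\kappa d-hg$, and $\tilde b=(b+w)^+$. By (14) and $b^{k+1}>0$, the vectors $b^{k+1}$, $b+w$, and $\tilde b$ differ by $O(\alpha r^{1/3})$. By (9), $\ln b^k$ and $\ln b^{k+1}$ are $O(\ln(1/r_k))$. Convexity and (7) thus give
$$U(b^{k+1})\le U(\tilde b)+(b^{k+1}-\tilde b)^T\ln b^{k+1}\le U(\tilde b)+\epsilon_k.$$

For $s\ge-1$, we have $(1+s)\ln(1+s)-s\le s^2-\frac12(s^+)^2$. Apply this to $s=(\tilde b_i-b_i)/b_i$. Since $|\tilde b-b|\le|w|$ and $(\tilde b-b)^+=w^+$,
$$U(b^{k+1})\le U(b)+w^T\ln b+\|w\|_b^2-\tfrac12\|w^+\|_b^2+\epsilon_k.$$
By (19), $\|w+hg\|_b=\alpha\kappa\sqrt E$ and $w^T\ln b=-h\|g\|_b^2+O(\alpha\kappa\sqrt E)$. Using (16), and absorbing the terms with $h<0$ into $\epsilon_k$, we find
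$$U(b^{k+1})-U(b)\le-h^+(1-h^+)\|g\|_b^2-\tfrac12(h^+)^2\|g^-\|_b^2+\epsilon_k\le-\tfrac12h^+\|g^-\|_b^2+\epsilon_k.$$
The function $U$ is bounded below, and $\|g\|_1=2\|g^-\|_1+e^Tg\le C\|g^-\|_b+C\sqrt E$. Therefore
$$\sum_k|h_k|\,\|g^k\|^2<\infty. \tag{21}$$
In particular, $b^{k+1}-b^k\to0$.

*Step 2 (convergence).* Call $\hat b\ge0$ *stationary* if, for some consistent $J$, we have $\hat b\in\mathcal A_J$ and
$$\sum_{i\in\operatorname{supp}\hat b}u_i\ln(\hat b_i/\bar B)=0\quad\text{for all }u\in V_J\text{ with }\operatorname{supp}u\subseteq\operatorname{supp}\hat b.$$
Two such points with the same $J$ and the same support coincide, as we see by taking their difference for $u$. So there are finitely many stationary points. If all accumulation points of $b^k$ are stationary, then $b^k$ converges, since it is bounded and its increments tend to zero.

Suppose instead that an accumulation point $\hat b$ is not stationary. By (5) and (12), no subsequence has both $b^k\to\hat b$ and $g^k\to0$. Hence there is $\varepsilon>0$ such that $\|g^k\|\ge\varepsilon$ for all large $k$ with $\|b^k-\hat b\|\le\varepsilon$. By (20) and (21), the steps starting in this ball have finite total length. So the sequence eventually stays in the ball and converges.

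Let $\bar b=\lim b^k$. Since $\psi(x^k)=a^k+2v^k$ and $v^k\to0$, we obtain $x^k\to\bar x=\psi^{-1}(\bar b)\in S$.

*Step 3 (the limit face).* Let $K=\operatorname{supp}\bar b$. For large $k$, the patterns $J_k$ and $J^*$ agree on $K$. The subspace $\{u\in V_J:\operatorname{supp}u\subseteq K\}$ depends only on the entries of $J$ indexed by $K$, because $(N_Jh)_i=(A_Jh)_i=0$ means $h_i=(Mh)_i=0$. Denote this subspace, common to $J_k$ and $J^*$, by $T_0$. By (18), it is the direction space of the smallest face of $\psi(S)$ containing $\bar b$.

By (16), $\sum\alpha_k=\infty$, and Lemma 3(iii), $d^k\to0$ along a subsequence. For $u\in T_0$, (5) gives $e^Tu=\sum_{i\in K}u_id_i^k/b_i^k$. Hence $e\perp T_0$, which says that $f$ is constant on the face.

Finally, $|d^k|\le Cb^k$, so $d^k$ is bounded and its accumulation points lie in $T_0$. Thus $E_k\to0$, and $d^k\to0$ by Lemma 3(iii). □

We next ask whether this face is optimal. Let $T$ be the linear space parallel to the affine hull of $\psi(S)$. For $x\in S$, let $I(x)$ be the set of indices $i$ such that $\psi_i$ vanishes at $x$ but not on all of $S$.

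**Definition 11.** A solution $x$ is *simple* if the map $u\mapsto u_{I(x)}$ sends $T$ onto $\mathbb R^{I(x)}$.

This is linear independence of the nontrivial active constraints $\psi_i\ge0$ within the affine hull of $S$. It requires neither uniqueness nor strict complementarity.

**Theorem 12.** *Let (1) be monotone and solvable, and suppose that*
$$\theta_k\le\eta_k\quad\text{for all large }k. \tag{22}$$
*For every initial point, $x^k$ converges to a solution $\bar x$ with the following properties.*

(i) *If $x'\in S$ and $\operatorname{supp}\psi(x')$ has at most one index outside $\operatorname{supp}\psi(\bar x)$, then $f(x')\ge f(\bar x)$.*

(ii) *If $\bar x$ is simple, then it minimizes $\|x\|_1+\|Mx+q\|_1$ over $S$.*

*Proof.* Condition (22) implies Assumption 8, so Theorem 10 applies. We keep the notation of its proof.

(i) Suppose that $f(x')<f(\bar x)$. By Theorem 10, $\operatorname{supp}\psi(x')$ contains an index $i\notin K$. The vector $u=(\psi(x')-\bar b)/\psi_i(x')$ lies in $V_{J^*}$, is supported in $K\cup\{i\}$, and satisfies
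$$u_i=1,\qquad \lambda:=-\sum_{j\in K}u_j>1.$$
In particular, $\bar B>0$ and $\Lambda_k\to\infty$.

We use (11) with the fixed pattern $J^*$. Put $t=a_{J^*}(x)$, $\Delta t=A_{J^*}\Delta x$, and
$$Y=\frac{(1-\theta)t+\Delta t}{\tau}+\xi\ell.$$
By Lemma 6, the left side of (11) lies in $V_{J^*}^\perp$. Therefore $u^TY=0$.

Let $j\in K$. Then $t_j$ and $\tau_j$ tend to $\bar b_j>0$, and $\ell_j=\Lambda+O(1)$. Recall that $d\to0$, $g$ is bounded, $\kappa\ge1-\bar\theta$, and $0\le\xi\le\kappa/\Lambda$. Since $J_k$ and $J^*$ agree on $K$, (13) gives $\Delta t_j=o(\kappa)$. Thus $Y_j=(1+o(1))\kappa$.

Consequently, $Y_i=(\lambda+o(1))\kappa\ge\kappa$ for large $k$. Since $\ell_i\le\Lambda$ and $\xi\ge0$, this yields $(1-\theta)t_i+\Delta t_i\ge(1-\theta)\tau_i$. With $\alpha'_k=\alpha_k(1-\theta_k)$, we obtain
$$t_i^{k+1}\ge(1-\alpha_k')\,t_i^k+\alpha_k'\,\tau(\mu_k,t_i^k). \tag{23}$$

As $\tau(\mu,t)>t$, the sequence $t_i^k$ is eventually strictly increasing. Its limit is $\bar b_i=0$, so $m_k:=-t_i^k/\mu_k>0$ for large $k$. By (22),
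$$(1-\alpha_k')\mu_k\le(1-\alpha_k+\alpha_k\eta_k)\mu_k=\mu_{k+1}\le\mu_k.$$
Combining this with (23) and $\tau>\mu/\pi$ gives $m_{k+1}\le m_k-\alpha_k'/\pi$. This contradicts $\sum\alpha_k=\infty$.

(ii) For each $i\in I(\bar x)$, choose $u^i\in T$ whose restriction to $I(\bar x)$ is the $i$th coordinate vector. Its support lies in $K\cup\{i\}$, so $\bar b+\varepsilon u^i\in\psi(S)$ for small $\varepsilon>0$. By (i), $e^Tu^i\ge0$.

Let $x'\in S$ and $u=\psi(x')-\bar b$. Then $u_i\ge0$ for $i\in I(\bar x)$, and $u-\sum_{i\in I(\bar x)}u_iu^i\in T_0$. Since $e\perp T_0$, we conclude that $f(x')-f(\bar x)=e^Tu\ge0$. □

*Remark 13.* For large $k$, we have $\eta_k\ge\mu_0\gamma r_k\ge\exp(-C2^k)$. So (22) holds for the exact method, for any rule with $\theta_k\le\mu_0\gamma\|H(z^k)\|$, and for any sequence fixed in advance with $\theta_k\le\exp(-3^k)$.

**Corollary 14.** *Suppose that (22) holds.*

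(i) *Fix a positive semidefinite $M$ and a pattern $J$. For $b^\circ>0$, let $x^\circ=\frac12(I+J)b^\circ$, $y^\circ=\frac12(I-J)b^\circ$, and $q=y^\circ-Mx^\circ$. For almost every $b^\circ$, Algorithm 4 converges from every initial point to a minimizer of $f$ over $S$.*

(ii) *Fix $x^\circ\ge0$ and $m\le n$. For almost every $G\in\mathbb R^{m\times n}$, Algorithm 4 with $M=G^TG$ and $q=-G^TGx^\circ$ converges from every initial point either to $x^\circ$ or to a solution of*
$$\min\{\|x\|_1:\ Gx=Gx^\circ,\ x\ge0\}. \tag{24}$$
*In particular, it recovers $x^\circ$ whenever $x^\circ$ is the unique solution of (24).*

*Proof.* (i) Here $J^*=J$, $\psi(S)=(b^\circ+V_J)\cap\mathbb R^n_+$, and $T=V_J$. If a solution $x$ is not simple, then $b^\circ_{I(x)}$ lies in the projection of $V_J$ to $\mathbb R^{I(x)}$, which is a proper subspace. This confines $b^\circ$ to finitely many proper subspaces.

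(ii) Here $S$ is the feasible set of (24), and $F=0$ on $S$. For almost every $G$, any $m$ columns are independent, and $Gx^\circ$ lies in the span of fewer than $m$ columns only if their indices include $\operatorname{supp}x^\circ$. Then every solution $x\ne x^\circ$ has at least $m$ positive entries, whose columns span $\mathbb R^m$. Each zero entry of $x$ can therefore be raised within $S$ while the other zero entries stay zero. So $x$ is simple. □

## 5. Counterexamples

We now show that the hypotheses are needed. The parameters $\delta,\gamma,\sigma$ are arbitrary and fixed, and $\mu_0$ is sufficiently small. Constants in this section do not depend on $\mu_0$ or $\varepsilon$. We write $L=\ln(1/\mu)$, and a hat marks values after a unit step.

**Example 15 (the rate $o(2^{-k})$ is sharp).** Let $n=1$ and $F\equiv0$, so that $S=[0,\infty)$. Take $x^0=1$ and $\theta_k=\theta_02^{-k}$ with any fixed $\theta_0\in(0,1)$. We claim that $x^k\to\infty$.

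By (11), $\hat x=\theta x+(\theta-\eta)\tau\ell$. Suppose that $1\le x\le1/\mu$ and $\theta L\ge3$. For small $\mu$,
$$x\le\tau\le2x,\qquad L\le\ell\le2L+1,\qquad \mu\le r\le\mu L,\qquad \eta\le\mu L^2.$$
Hence $\hat\mu\le\mu^2L^2$ and $2x\le\hat x\le5Lx\le1/\hat\mu$. Also $\hat r\le\hat\mu\hat L=o(r)$ as $\mu\to0$, so the unit step is accepted.

Along such steps, $L_{k+1}\ge2L_k-2\ln L_k$. For large $L_0$, this gives $L_k\ge2^{k-1}L_0$, and thus $\theta_kL_k\ge\theta_0L_0/2\ge3$. By induction, $x^k\ge2^k$.

**Example 16 (simplicity is needed).** This construction is modeled on the cycles of the Newton-min method studied by Ben Gharbia and Gilbert [17]. Let $\theta_k=0$, $c=(2,2,2,1)^T$, $q=-c$, and
$$M=\begin{pmatrix}1&2&-3&0\\-3&1&2&0\\2&-3&1&0\\0&0&0&0\end{pmatrix}+cc^T.$$
Then $h^TMh=\frac12\sum_{i<j\le3}(h_i-h_j)^2+(c^Th)^2\ge0$. The solutions are the points $(s,s,s,1-6s)^T$ with $0\le s\le1/6$, where $f=1-3s$. We show that an open set of initial points leads to $e_4$, the maximizer of $f$.

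Let $u=\frac17(-2,8,0,-19)^T$, so that $Mu=(0,0,-6,-1)^T$. The permutation $\Pi x=(x_3,x_1,x_2,x_4)^T$ leaves the problem and the algorithm invariant. For a small fixed $\varepsilon>0$, consider states such that, for some $j$ and some $s\in(0,\varepsilon^2]$,
$$\|x-e_4-s\Pi^ju\|<\varepsilon s,\qquad \mu L\le\varepsilon^2s,\qquad \eta L\le\varepsilon^3. \tag{25}$$
The first two conditions imply $s/C\le r\le Cs$. For $s=\sqrt{\mu_0}$ and small $\mu_0$, (25) holds on an open set of initial points.

To see that (25) is preserved, we may take $j=0$. Then
$$x-F(x)=e_4+\tfrac s7(-2,8,42,-12)^T+O(\varepsilon s),$$
so the pattern is $J=\operatorname{diag}(-1,1,1,1)$. The map $N_Jh=(h_1,(Mh)_2,(Mh)_3,(Mh)_4)^T$ is invertible, and $N_J\Pi u=-e_4$.

Put $\hat s=\mu/\pi$ and write $\hat x=e_4+\hat sh$. We have $\mu/\tau=O(\varepsilon^2)$, $\tau_4=1+O(\varepsilon^2)$, and $\eta\ell=O(\varepsilon^3)$. Thus (11) becomes
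$$(N_J+O(\varepsilon^2))h=-e_4+O(\varepsilon^2),$$
and $h=\Pi u+O(\varepsilon^2)$.

If $\mu_0\le\gamma$, then $\hat\mu\ge\mu^4$, so $\hat L\le4L$ and $\hat\mu\hat L\le4\pi\varepsilon^3\hat s$. Consequently, $\hat r/r\le C\mu/s\le C\varepsilon^2$, and the unit step is accepted. Finally, $\hat\eta\hat L=(\hat r/r)^2\hat L\le C\varepsilon^4$. So (25) holds again, with $j+1$ and $\hat s\le\varepsilon^2s$. Therefore $x^k\to e_4$.

**Example 17 (condition (22) cannot be replaced by Assumption 8).** Let $c=(2,1)^T$, $M=cc^T$, $q=-c$, and $\theta_k=4^{-k-1}$. Then $S=\{x\ge0:2x_1+x_2=1\}$, every solution is simple, and $f=1-x_1$ is largest at $e_2$.

Put $u=(-1,2)^T$, $s_0=\sqrt{\mu_0}$, and $s_{k+1}=\theta_ks_k$. Write $x^k=e_2+s_k(u+w^k)$ with $w^0$ small, and let $\epsilon_k=\mu_kL_k/s_{k+1}$.

Suppose that $w^k$ and $\epsilon_k$ are small. Then $r_k/s_k$ is close to one, and the pattern is $J=\operatorname{diag}(-1,1)$, for which $N_J$ is invertible. Equation (11) gives
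$$\hat x-e_2=\theta_k(x^k-e_2)+O(\mu_kL_k),$$
and $\hat\mu\le s_k^2$. After a unit step, therefore,
$$\|w^{k+1}-w^k\|\le C\epsilon_k,\qquad \epsilon_{k+1}\le Cs_k^{3/2}/s_{k+2}\le C\,16^k\sqrt{s_k}.$$
Since $s_k=s_04^{-k(k+1)/2}$, the sum $\epsilon_0+\sum_k16^k\sqrt{s_k}$ tends to zero with $\mu_0$. So smallness is preserved for all $k$. Moreover, $\hat r^2\le4\theta_k^2r_k^2\le\theta_kr_k^2$, so every unit step is accepted. Hence $x^k\to e_2$.

## 6. Final Remarks

On a solvable monotone LCP, the arctangent smoothing Newton method can keep moving along the solution set after its residual has become negligible, and this motion is governed by the $\ell_1$-norm. Forcing terms $o(2^{-k})$ guarantee convergence of the whole sequence, and this rate is sharp. Under (22), a simple limit is a least $\ell_1$-norm solution.

These statements concern the infinite sequence in exact arithmetic. We give no rate for $f(x^k)$, so a run stopped by a residual test need not be close to its limit. Whether a similar selection holds for nonlinear monotone maps remains open.
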